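# The Price of Outliers for Learned Diffusion Priors: A Sharp Threshold under Known I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion priors are trained on Gaussian noise, but measurements often contain outliers or heavy tails. We ask at which Gaussian noise level $\sigma$ the guarantees of a diffusion solver carry over to $m$ measurements with i.i.d. noise of known density $f$. We assume that the noiseless measurements are bounded and can be predicted to a polynomially small accuracy $s$ per coordinate from Gaussian data of polylogarithmic noise level.

The answer is governed by a scalar quantity $h_f(s,\sigma)$. If $mh_f\to0$ and $\sigma$ is bounded below, a coordinatewise module turns the data into Gaussian data of level $(1+\gamma)\sigma$, for any fixed $\gamma>0$, with vanishing error in total variation. Every solver then keeps its guarantees, for linear and nonlinear forward maps. If $mh_f\gg\log m$, there are priors and exponentially accurate networks that remove Gaussian noise of level $\sigma/(1+\gamma)$ in one call, but need $e^{\Omega(mh_f)}$ black-box calls to be of any use under $f$.

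For regular $f$ and $H=ms^2=m^\alpha$ with $0<\alpha<1/2$, we compute the threshold. It is given by an isoperimetric-type constant of the noise, in place of the classical Fisher information. For Student-$t_\nu$ noise it is $\sigma^2\sim 8\nu(\nu+1)^{-2}\log H$.

## 1 Introduction

A Bayesian inverse problem (BIP) combines a prior on an unknown $x$ with a measurement $y=F(x)+\xi$. Diffusion models supply the prior through a network trained to remove Gaussian noise. Solvers such as diffusion posterior sampling (DPS) [Chung et al., 2023] steer this network with a likelihood, which is usually also Gaussian.

Yang et al. [2026] showed empirically that these solvers degrade under Student-$t$ noise and sparse outliers. They proposed a reweighted guidance, RDP, and proved that it has a bounded posterior influence function. Zheng et al. [2026] propose other robust solvers. Bounded influence does not imply recovery, since a sampler that ignores the data has no influence at all. This leaves open the central question of Yang et al.: whether robust recovery can be guaranteed at no cost in effectiveness.

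**On the Classical Price of Non-Gaussian Noise.** In classical statistics, noise with Fisher information $J$ is worth Gaussian noise of variance $1/J$. This holds for location estimation [Stone, 1975] and is the benchmark for robust regression [Feng et al., 2024]. For Hölder signals of smoothness above $1/2$, the two experiments are asymptotically equivalent [Grama and Nussbaum, 2002]. We show that this exchange rate fails for learned diffusion priors, and we identify the one that replaces it.

**On Reductions and Lower Bounds.** Coordinatewise changes of the noise law appear in average-case reductions [Ma and Wu, 2015; Brennan et al., 2018]. Lou et al. [2024] use nearly positive signed kernels to convert Laplace, Erlang and uniform noise, and we borrow that device. Gupta et al. [2024] show that posterior sampling with Gaussian noise is cryptographically hard for some linear operators. Xun and Price [2026] prove query lower bounds for unconditional sampling, using a random codebook hidden behind an inexact score. Our hard instances have that form. To our knowledge, no earlier work determines a recovery threshold for learned scores under non-Gaussian noise.

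**Contributions.**

- We prove a lower bound for *every* solver with black-box access to an $L^2$-accurate network, including RDP. It holds for plain denoising, even when $f$ is known (Theorem 3.2).
- We give a matching module that works with any solver. It requires known $f$, bounded measurements and one pilot prediction that is accurate in every coordinate (Theorem 3.3).
- We compute the threshold for regular noise when the effective dimension $H$ is polynomially below $\sqrt m$. We also show that non-Gaussian analytic noise has no finite exchange rate that is valid for all priors (Theorem 3.4).

## 2 Background

### 2.1 Bayesian Inverse Problems

Let $x\sim\pi$ and
$$y=\theta+\xi,\qquad \theta=F(x)\in\mathbb R^m,$$
where the $\xi_i$ are i.i.d. with density $f$ and independent of $x$. The map $F$ may be nonlinear. The *clean problem at level $\sigma$* observes $\theta+\sigma g$, with $g$ standard Gaussian. Our positive result uses two assumptions.

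**Assumption 1 (Bounded measurements).** $\|F(x)\|_\infty\le R$ almost surely.

**Assumption 2 (Pilot at level $\tau$).** There is a possibly randomized map $\mathcal P:\mathbb R^m\to[-R,R]^m$ with
$$\mathbb P\big(\|\mathcal P(\theta+\tau g)-\theta\|_\infty>s\big)\le\eta.$$

The natural pilot runs a clean solver and applies $F$ to its output. We call $H=ms^2$ the *effective dimension*.

For example, suppose $\pi$ has $e^{H_0}$ atoms, and the differences $u$ of their images satisfy $\|u\|_\infty\le B\|u\|_2/\sqrt m$. By a union bound, the image nearest to $\theta+\tau g$ lies within $4\tau\sqrt{H_0}$ of $\theta$ with probability at least $1-e^{-H_0}$. A posterior sample at most doubles this distance and the failure probability [Jalal et al., 2021]. It is therefore a pilot with $H=64B^2\tau^2H_0$.

We call $f$ *regular* if it is positive and $C^2$, and
$$J=\int \frac{f'^2}{f}<\infty,\qquad \sup_{|t|\le1}\int \frac{f''(y-t)^2}{f(y)}\,dy<\infty.$$
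We call $f$ *analytic* if $t\mapsto\mathbb E\,k(t+\xi_1)$ is real analytic on $\mathbb R$ for every bounded measurable $k$. Student-$t$ densities and finite Gaussian mixtures have both properties.

### 2.2 Diffusion Models for Inverse Problems

Let $D^*(z,\tau)=\mathbb E[x\mid x+\tau g=z]$. By Tweedie's formula, the score at level $\tau$ is $(D^*(z,\tau)-z)/\tau^2$. The variance-preserving convention differs by a rescaling. A network $D$ is *$e$-accurate* if
$$\mathbb E\|D(x+\tau g,\tau)-D^*(x+\tau g,\tau)\|^2\le e\qquad\text{for all }\tau>0.$$

A *$Q$-query solver* knows $y$, $F$ and $f$, and makes $Q$ adaptive queries $(z,\tau)$. Each query returns $D(z,\tau)$ and all its derivatives in $z$. The solver has no other access to the prior, and its remaining computation is unrestricted. This model contains DPS, RDP and particle methods.

> *If a learned prior handles Gaussian noise of level $\sigma$, under which other noise laws is some solver guaranteed to do as well?*

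## 3 Method

Write $f_t=f(\cdot-t)$ and $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Both of our bounds depend on
$$h_f(s,\sigma)=\inf_K\ \sup_{|t|\le s}\ \mathrm{Hel}^2\big(Kf_t,\ \mathcal N(t,\sigma^2)\big),$$
where $K$ ranges over Markov kernels from $\mathbb R$ to $\mathbb R$. This is a Hellinger version of the deficiency of Le Cam [1964] for a single coordinate. It is nondecreasing in $s$ and nonincreasing in $\sigma$. All proofs are in Appendix B.

### 3.1 Limits of Robust Guidance

An algorithm could process all coordinates jointly. The following lemma shows that this cannot overcome a scalar obstruction.

**Lemma 3.1.** *Let $h=h_f(s,\sigma)>0$. There are a finitely supported law $\mu$ on $[-s,s]$, with variance $v\ge4\sigma^2h$, and a measurable set $\mathcal T$ such that, for $\theta\sim\mu^{\otimes m}$,*
$$\mathbb P\big((\theta,\theta+\sigma g)\notin\mathcal T\big)\le e^{-mh/2},\qquad \mathbb P\big((\theta,z)\in\mathcal T\big)\le e^{-mh/2}.$$
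*The second bound holds for every $z$ computed from $\theta+\xi$ and independent randomness.*

A network can apply this test to its input at almost no cost in $L^2$ accuracy. This gives the lower bound.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $f$ be absolutely continuous with $f'\in L^1$. Let $\gamma\in(0,1]$ and $s^2\le\gamma\sigma^2/32$, and suppose that*
$$L=m\,h_f\big(s,(1+\gamma)\sigma\big)>0.$$
*Put $e_L=Cms^2e^{-c\gamma^2L}$. Then there are a number $V\ge4\sigma^2L$ and a distribution over pairs $(\pi,D)$, with $F=I$ and $\pi$ supported on $[-s,s]^m$, such that:*

1. *Every network $D$ is smooth in $z$ and $e_L$-accurate.*
2. *Every pair satisfies $\mathbb E\|D(x+\sigma g,\sigma)-x\|^2\le e_L$.*
3. *Averaged over the pair, every $Q$-query solver given $y=x+\xi$ has*
$$\mathbb E\|\hat x-x\|^2\ge(1-2s\|f'\|_1)V-(Q+1)e_L,$$
*whereas a constant guess has error at most $V+e_L$.*

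When $s$ is small and $L\gg\log m$, one call solves the clean problem, but $e^{o(L)}$ calls do essentially no better under $f$ than ignoring the data. The Jacobians of these networks are bounded on every range $\tau\ge\tau_{\min}>0$, although the bound is exponentially large. They therefore satisfy both network assumptions of Yang et al.

### 3.2 A Matching Re-noising Module

To apply a kernel that nearly attains $h_f$, we must center each measurement to within $s$. The pilot can do this, but only from Gaussian input. We produce that input, at a high noise level, by spending a small hidden fraction of the coordinates. A final step compensates for the spent coordinates, including the dependence between their positions and the pilot.

Fix $a>0$ and set
$$\ell=\lceil20\log m\rceil,\qquad p=\lceil3/a\rceil,\qquad \rho=\ell^{-2p},\qquad \tau=\ell^{2p+4}.\tag{1}$$
Let $K$ attain $h_f(s,\sigma)$ to within $m^{-4}$.

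**Algorithm 1 (Re-noising).**

1. Mark each coordinate as *spent* independently with probability $\rho$.
2. If $i$ is spent, draw $Z_i$ from the kernel (4) applied to $y_i$. Otherwise draw $Z_i\sim\mathcal N(0,\tau^2)$. Then also mark $i$ as spent if $|Z_i|>\tau\ell$.
3. Compute $\hat\theta=\mathcal P(Z)$.
4. If $i$ is not spent, draw $\sigma X_i$ from $K(\cdot\mid y_i-\hat\theta_i)$, and then draw $W_i$ from the kernel (6) applied to $X_i$. If $i$ is spent, draw $W_i\sim\mathcal N(0,(1+\gamma)^2)$.
5. Return $\tilde y=\hat\theta+\sigma W$.

**Theorem 3.3.** *Fix a density $f$, constants $R,a>0$ and $\gamma\in(0,1]$, and let $m$ be sufficiently large. Suppose Assumptions 1 and 2 hold with $\tau$ as in (1) and $s\le m^{-a}$. For every $\sigma\in[\gamma,\ell^2]$,*
$$\mathrm{TV}\Big((x,\tilde y),\ \big(x,F(x)+(1+\gamma)\sigma g\big)\Big)\le\eta+\sqrt{2m\,h_f(s,\sigma)}+\frac1m.$$

By data processing, the same bound holds after any solver is applied to $\tilde y$. Its recovery probabilities and the coverage of its credible sets carry over from the clean problem. This is true whatever its score error, discretization error or guidance bias. Levels $\sigma\ge\ell^2$ need no pilot, by Theorem 3.4(1) below.

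**Performance given well-specified measurements.** If $f=\mathcal N(0,\sigma^2)$, then $h_f(s,\sigma)=0$. The only loss in noise level is the factor $1+\gamma$.

**Calibration.** If the module is built for an approximation $\hat f$, the bound holds with $h_{\hat f}$ and an additional term $\sqrt{2m}\,\mathrm{Hel}(f,\hat f)$.

### 3.3 The Threshold

Let $\psi=-f'/f$ be the score of the noise, and define
$$\Lambda_f(u)=\sup\big\{\mathbb E[\psi(\xi_1)b(\xi_1)]:\ 0\le b\le1,\ \mathbb E\,b(\xi_1)=u\big\}.$$
This is the fastest rate at which a shift can increase the probability of a randomized event of probability $u$. For standard Gaussian noise it is the isoperimetric profile $I(u)=\varphi(\Phi^{-1}(u))$. For $\delta\in(0,1/2]$, put
$$\kappa_f(\delta)=\min_{\delta\le u\le1-\delta}\frac{\Lambda_f(u)}{I(u)}.$$

**Theorem 3.4.**

1. *For every fixed $f$ and $R$, and all large $m$, $\ h_f(R,\ell^2)\le m^{-10}$.*
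2. *Let $f$ be regular. Let $s=m^{-a}$ with $1/4<a<1/2$, and put $H=ms^2$ and*
$$\sigma_*=1/\kappa_f(1/H).$$
*For every $\gamma\in(0,1)$, we have $m\,h_f(s,(1+\gamma)\sigma_*)\to0$, while $m\,h_f(s,(1-\gamma)\sigma_*)\ge H^{\gamma/2}$ for large $m$.*
3. *If $f$ is analytic and not Gaussian, then $h_f(s,\sigma)>0$ for all $s,\sigma>0$.*

**Corollary 3.5.** *In the setting of Theorem 3.4(2), fix $\gamma\in(0,1)$ and let $m\to\infty$.*

1. *Suppose Assumptions 1 and 2 hold, with $\tau$ as in (1) and $\eta\to0$. Then the behavior of any solver at Gaussian level $(1+\gamma)\sigma_*$ can be reproduced under $f$, up to $o(1)$ in total variation, with one call to the pilot.*
2. *For some $b>0$, there is a distribution over denoising problems satisfying these assumptions, with $e^{-m^b}$-accurate networks, on which one call removes Gaussian noise of level $(1-\gamma)\sigma_*$ up to mean squared error $e^{-m^b}$. Under $f$, every solver with $e^{m^b}$ queries has at least $1-o(1)$ times the error of a constant guess, and that error tends to infinity.*

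**Remark 3.6 (The loss comes from black-box access).** Fix a regular $f$ and $\gamma$ in Theorem 3.2. Suppose $s\to0$, $L\to\infty$ and $\sigma^2\ge(1+\gamma)/J$. Then a decoder that knows $\pi$ recovers $x$ from $y$ with probability tending to one.

## 4 Examples

We evaluate the threshold for the two non-Gaussian noise families tested by Yang et al., and then compare it with the classical rate.

**Heavy tails.** Suppose $f$ is symmetric and $B=\|\psi\|_\infty<\infty$. Then $\Lambda_f(u)/u\uparrow B$ and $I(u)/u\sim\sqrt{2\log(1/u)}$ as $u\downarrow0$. On compact subsets of $(0,1)$, the ratio $\Lambda_f/I$ is bounded away from zero. Hence $\sigma_*^2\sim2B^{-2}\log H$.

For Student-$t_\nu$ noise, $B=(\nu+1)/(2\sqrt\nu)$, so
$$\sigma_*^2\sim\frac{8\nu}{(\nu+1)^2}\log H,\qquad\text{whereas}\qquad \frac1J=\frac{\nu+3}{\nu+1}.$$

**Sparse outliers.** Let $f=(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(0,M^2)$, with fixed $\varepsilon\in(0,1)$ and $M>1$. Then $B=\sup_t|\psi(t)-t/M^2|$ is finite, and $\xi_1$ is dominated by $\mathcal N(0,M^2)$ in convex order. Therefore
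$$\Lambda_f(u)\le I(u)/M+Bu,\qquad\text{and so}\qquad\liminf_{H\to\infty}\sigma_*\ge M.$$
In the worst case, any fixed fraction of outliers of scale $M$ eventually costs at least as much as Gaussian noise of scale $M$ on every coordinate. This limit is approached only at a logarithmic rate in $H$.

**Comparison with Fisher information.** Let $\kappa=\lim_{\delta\to0}\kappa_f(\delta)$. By fact (F2) of Appendix A, $\mathcal N(0,\kappa^2)$ is dominated by $\psi(\xi_1)$ in convex order. Hence $\kappa^2\le J$, with equality exactly when $\psi(\xi_1)$ is Gaussian.

**Large effective dimension.** Let $f$ be regular, analytic and non-Gaussian. Fix any $\sigma$, however large, and a sufficiently small constant $s$. Theorem 3.4(3) gives $L=\Theta(m)$ in Theorem 3.2. Thus some exponentially accurate networks remove Gaussian noise of level $\sigma$, yet need $e^{\Omega(m)}$ calls under $f$. By Theorem 3.4(1), level $O(\log^2m)$ always suffices for bounded measurements.

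## 5 Conclusion

For the problems considered here, the worst-case price of non-Gaussian noise is determined by a single coordinate. Re-noising each measurement around a pilot prediction attains it, and no guidance rule with polynomially many network calls improves on it. In particular, $L^2$ accuracy of the score cannot guarantee robustness at the Fisher-information rate.

**Limitations.** The module needs i.i.d. noise with a known or accurately calibrated law, and a pilot that is accurate in every coordinate. It reproduces inference from Gaussian data and does not sample the posterior given $y$. We count network calls and do not analyze the cost of computing the scalar kernel. The lower bound concerns worst-case networks accessed as black boxes, and trained networks may behave better. The closed-form threshold requires $H$ to be polynomially below $\sqrt m$. The results are asymptotic, and we report no experiments.

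## A Notation and Preliminaries

Throughout, $G$ is a standard normal variable, $\varphi_\tau$ is the density of $\mathcal N(0,\tau^2I)$, and $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$. We write $\phi_f(\omega)=\mathbb Ee^{i\omega\xi_1}$.

The Hellinger distance is a metric that contracts under Markov kernels. Its square is subadditive over products, and $\mathrm{Hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$. We use five published facts.

- **(F1)** [Sion, 1958] A continuous concave-convex function on a product of convex subsets of Euclidean spaces, one of them compact, satisfies $\sup\inf=\inf\sup$.
- **(F2)** [Strassen, 1965; Shaked and Shanthikumar, 2007] Let $X,Y$ have equal finite means and quantile functions $q_X,q_Y$. Then $X$ is dominated by $Y$ in convex order if and only if $\int_{1-u}^1q_X\le\int_{1-u}^1q_Y$ for all $u$. In that case some coupling has $\mathbb E[Y\mid X]=X$. For $Y=\psi(\xi_1)$, the integral equals $\Lambda_f(u)$.
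- **(F3)** [Janson, 1997] $\|\mathrm{He}_k(G)\|_2=\sqrt{k!}$, and $\|\mathrm{He}_k(G)\|_q\le q^{k/2}\sqrt{k!}$ for $q\ge2$.
- **(F4)** [Cramér, 1936] If a sum of two independent variables is Gaussian, each is Gaussian or constant.
- **(F5)** [Huber and Ronchetti, 2009, Theorem 4.2] $J=\sup_{\chi\in C_c^1}(\mathbb E\chi'(\xi_1))^2/\mathbb E\chi(\xi_1)^2$.

To *sample from a signed density* of total mass one means to sample from its normalized positive part. This changes the density in $L^1$ by twice its negative mass. For any random variable $P$,
$$\|P\|_\ell\le\tfrac12\quad\Longrightarrow\quad\mathbb E(1+P)_-\le\mathbb E|P|^\ell\le2^{-\ell}\le m^{-13}.\tag{2}$$

## B Proof of Main Results

### B.1 Proof of Lemma 3.1

We adapt the Le Cam–Birgé construction of tests between convex sets [Birgé, 1984].

*Discretization.* Fix $\epsilon>0$. Choose a finite grid $T\subset[-s,s]$ such that rounding $t$ to the grid changes both $f_t$ and $\mathcal N(t,\sigma^2)$ by at most $\epsilon$ in total variation. Partition $\mathbb R$ into finitely many intervals such that, for every $|t|\le s$, a single kernel regenerates $\mathcal N(t,\sigma^2)$ from its cell to within $\epsilon$. Let $Q_t(j)$ be the probability of cell $j$ under this Gaussian.

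Let $\mathcal C$ be the closure of the set of arrays $P_t(j)=\int K(j\mid y)f_t(y)\,dy$, $t\in T$, over all kernels $K$ into the cells. This set is compact and convex. Composing such a kernel with the regeneration gives
$$\sqrt h\le\min_{P\in\mathcal C}\max_{t\in T}\mathrm{Hel}(P_t,Q_t)+3\sqrt\epsilon.$$
For small $\epsilon$, it follows that
$$\max_{P\in\mathcal C}\min_{t\in T}\sum_j\sqrt{P_t(j)Q_t(j)}\le1-\tfrac34h.$$

*Duality.* By (F1), some law $\mu$ on $T$ satisfies $\sum_{t,j}\mu(t)\sqrt{P_t(j)Q_t(j)}\le1-3h/4$ for all $P\in\mathcal C$. Now use $\sqrt{PQ}=\inf_{w>0}(Pw+Q/w)/2$ and apply (F1) again. This gives weights $w(t,j)>0$ with $(\alpha+\beta)/2\le1-h/2$, where
$$\alpha=\int\max_j\sum_t\mu(t)f_t(y)w(t,j)\,dy,\qquad \beta=\sum_{t,j}\frac{\mu(t)Q_t(j)}{w(t,j)}.$$
Rescale $w$ so that $\alpha=\beta\le1-h/2$. Regard $w(t,\cdot)$ as a function on $\mathbb R$ that is constant on cells.

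*The test.* Let $\mathcal T=\{(\theta,z):\prod_iw(\theta_i,z_i)\ge1\}$. For $z=\theta+\sigma g$, we have $\mathbb E\prod_iw(\theta_i,z_i)^{-1}=\beta^m$.

Now let $z$ be computed from $y=\theta+\xi$. Given $(y,z)$, the $\theta_i$ are independent, and the law of $\theta_i$ depends only on $y_i$. Hence
$$\mathbb E\prod_iw(\theta_i,z_i)\le\mathbb E\prod_i\max_j\mathbb E[w(\theta_i,j)\mid y_i]=\alpha^m.$$
Markov's inequality gives both probability bounds.

*The variance.* Let $\bar\mu$ be the mean of $\mu$, and consider the kernel that always outputs $\mathcal N(\bar\mu,\sigma^2)$. By Cauchy–Schwarz,
$$1-\frac v{8\sigma^2}\le\sum_t\mu(t)e^{-(t-\bar\mu)^2/(8\sigma^2)}=\sum_t\mu(t)\int\sqrt{\varphi_\sigma(z-\bar\mu)\varphi_\sigma(z-t)}\,dz\le\sqrt{\alpha\beta}.$$
Thus $v\ge4\sigma^2h$. ∎

### B.2 Proof of Theorem 3.2

Put $\sigma_1=(1+\gamma/2)\sigma$ and $\sigma_2=(1+\gamma)\sigma$. Take $\mu,v,\mathcal T$ from Lemma 3.1 at level $\sigma_2$. Write
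$$\pi_0=\mu^{\otimes m},\quad \bar\theta=\bar\mu\mathbf 1,\quad r=s\sqrt m,\quad V=mv,\quad S=V/\sigma^2\ge4L.$$
Draw $N=\lceil e^{(1-\gamma/4)S/2}\rceil$ independent codewords from $\pi_0$, and let $\pi$ be their empirical measure. We call a quantity *small* if it is at most $Ce^{-c\gamma^2L}$, for absolute constants that may change between occurrences.

**Step 1: likelihood ratios.** Let $\mathcal L_\tau(\theta,z)=\varphi_\tau(z-\theta)/\varphi_\tau(z-\bar\theta)$. Given $\theta$, the variable $\log\mathcal L_\tau(\theta,\theta+\tau g)$ is Gaussian with variance $\|\theta-\bar\theta\|^2/\tau^2$ and mean equal to half that variance.

For $\theta\sim\pi_0$, Chernoff's bound gives $\big|\|\theta-\bar\theta\|^2-V\big|\le\gamma V/32$, except with probability $2e^{-c\gamma^2V/s^2}$. Also $\sigma^2/\sigma_1^2\le1-\gamma/2$. Put
$$T_1=e^{(1-3\gamma/8)S/2},\qquad T_0=e^{(1-\gamma/8)S/2}.$$
Each of the following events then requires a Gaussian deviation of at least $3\gamma S/64$, at variance at most $2S$. Hence
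$$\mathbb P\big(\mathcal L_{\sigma_1}(\theta,\theta+\sigma_1g)>T_1\big)\quad\text{and}\quad\mathbb P\big(\mathcal L_\sigma(\theta,\theta+\sigma g)<T_0\big)\quad\text{are small.}\tag{3}$$

**Step 2: the code is decodable at level $\sigma$.** Decode to the unique codeword with $\mathcal L_\sigma\ge T_0$, if there is one. For independent $\theta,\theta'\sim\pi_0$,
$$\mathbb E\,\mathcal L_\sigma(\theta',\theta+\sigma g)=\mathbb E\,e^{\langle\theta-\bar\theta,\theta'-\bar\theta\rangle/\sigma^2}\le(1+v^2/\sigma^4)^m\le e^{\gamma S/32}.$$
Here we used $e^u\le1+u+u^2$ for $|u|\le1$, and $v\le s^2\le\gamma\sigma^2/32$.

Some wrong codeword therefore passes with probability at most $Ne^{\gamma S/32}/T_0\le2e^{-\gamma S/32}$. Together with (3), this shows that the decoding error $E_1$, viewed as a function of the codebook, has small mean.

**Step 3: the code is invisible at levels $\tau\ge\sigma_1$.** This is a soft-covering argument [Han and Verdú, 1993]. Let $u(\theta)=(1,\theta/r)$, so that $\|u\|\le\sqrt2$, and define
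$$E_2=\int\Big\|\int u(\theta)\varphi_{\sigma_1}(z-\theta)\,(\pi-\pi_0)(d\theta)\Big\|\,dz.$$
Split the inner integrand according to whether $\mathcal L_{\sigma_1}>T_1$. The part above $T_1$ has small mean by (3).

The other part is a centered average of $N$ independent vectors. Its expected norm at $z$ is at most
$$\varphi_{\sigma_1}(z-\bar\theta)\,\big(2T_1\,\mathbb E_{\pi_0}\mathcal L_{\sigma_1}(\theta,z)/N\big)^{1/2}.$$
By Jensen's inequality, this integrates to at most $\sqrt{2T_1/N}\le\sqrt2e^{-\gamma S/32}$. So $E_2$ has small mean.

For $\tau\ge\sigma_1$, define $D(\cdot,\tau)$ to be the posterior mean for the prior $\pi_0$. Convolution contracts $L^1$, so the analogue of $E_2$ at level $\tau$ is at most $E_2$. Moreover,
$$(\pi*\varphi_\tau)(z)\,(D^*-D)=\int(\theta-D)\,\varphi_\tau(z-\theta)\,(\pi-\pi_0)(d\theta).$$
Since $\|D\|,\|D^*\|\le r$, we obtain $\mathbb E\|D^*-D\|\le2rE_2$, and hence $\mathbb E\|D^*-D\|^2\le4r^2E_2$.

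**Step 4: the network at levels $\tau<\sigma_1$.** Define
$$A_\tau(\theta,z)=\mathbb P_g\Big(\big(\theta,z+\sqrt{\sigma_2^2-\tau^2}\,g\big)\in\mathcal T\Big),$$
which is smooth in $z$. Fix a smooth $\zeta:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and equals one on $[3/4,1]$. Let $D(z,\tau)$ be the mean of $\theta$ under the probability measure proportional to
$$\varphi_\tau(z-\theta)\big[\zeta(A_\tau(\theta,z))\,\pi(d\theta)+e^{-L}\pi_0(d\theta)\big].$$
This is smooth in $z$. Its Jacobian is bounded for $\tau\ge\tau_{\min}$, because $\nabla A_\tau$ is bounded and every codeword is an atom of $\pi_0$.

Let $E_3$ be the probability that $(x,x+\sigma_2g)\notin\mathcal T$ for $x\sim\pi$. Its mean is at most $e^{-L/2}$. Markov's inequality gives $\mathbb E[1-\zeta(A_\tau(x,x+\tau g))]\le4E_3$ for every $\tau<\sigma_1$. By the definition of $D$,
$$(\pi*\varphi_\tau)(z)\,(D^*-D)=\int(\theta-D)\,\varphi_\tau(z-\theta)\big[(1-\zeta(A_\tau))\,\pi-e^{-L}\pi_0\big](d\theta).$$
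Therefore $\mathbb E\|D^*-D\|^2\le4r^2(4E_3+e^{-L})$.

**Step 5: queries do not reveal the signal.** By symmetry, let $x$ be the first codeword. Define $D^\circ$ by deleting its term from $\pi$ in Step 4. Then $D^\circ$ is independent of $(x,y)$. The two networks agree near a query $(z,\tau)$ unless $\tau<\sigma_1$ and $A_\tau(x,z)\ge1/2$.

Run the solver with $D^\circ$. Each query, even after Gaussian noise is added to it, is computed from $y$ and independent randomness. Lemma 3.1 therefore gives
$$\mathbb E\big[A_\tau(x,z)\mathbf 1_{\tau<\sigma_1}\big]\le e^{-L/2}.$$
With shared randomness, the runs with $D$ and $D^\circ$ coincide except with probability $2Qe^{-L/2}$.

The output of the run with $D^\circ$ is an estimator of $x\sim\pi_0$ from $y$. Its mean squared error is at least
$$m\int\min_b\sum_t\mu(t)f_t(y)(t-b)^2\,dy\ \ge\ V\int\inf_{|t|\le s}f_t(y)\,dy\ \ge\ V(1-2s\|f'\|_1).$$
We may project all outputs onto $[-s,s]^m$, so that squared errors are at most $4r^2$. The errors of the two runs then differ by at most $8r^2Qe^{-L/2}$. The constant guess $\bar\theta$ has error exactly $V$.

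**Step 6: conditioning.** By Markov's inequality, $E_1,E_2,E_3$ are all small outside an event of small probability. Condition the codebook on the complement of this event. This changes each mean squared error by $r^2$ times a small quantity.

Steps 3 and 4 give claim 1. Step 2 gives $\mathbb E\|D^*(x+\sigma g,\sigma)-x\|^2\le4r^2E_1$, which together with Step 4 gives claim 2. Step 5 gives claim 3. ∎

**Proof of Remark 3.6.** By (F5), choose $\chi\in C_c^1$ with $\mathbb E\chi'(\xi_1)=1$ and $\mathbb E\chi(\xi_1)^2\le(1+\gamma/2)/J$. Decode by maximizing
$$T(\theta)=\sigma^{-2}\sum_i(\theta_i-\bar\mu)\chi(y_i)$$
over the codewords. The derivative of $t\mapsto\mathbb E\chi(t+\xi_1)$ is $1+o(1)$ on $[-s,s]$. Thus $T(x)$ has mean $(1+o(1))S$ and variance $O(S)$, and it exceeds $(1-\gamma/16)S$ with probability tending to one.

Also with probability tending to one, $\sum_i\chi(y_i)^2\le m\sigma^2$. On that event, an independent codeword satisfies $\mathbb E[e^{T(\theta')}\mid y]\le e^{(1+o(1))S/2}$, because the summands are centered and uniformly $o(1)$. So some wrong codeword reaches $(1-\gamma/16)S$ with probability at most $2e^{-\gamma S/16+o(S)}$. The conditioning in Step 6 changes these probabilities by $o(1)$. ∎

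### B.3 Proof of Theorem 3.3

Constants may depend on $f,R,a,\gamma$.

**Step 1: estimating powers of the signal.** Choose $\omega_0>0$ with $|\phi_f|\ge1/2$ on $[-\omega_0,\omega_0]$. Put $b=\omega_0/\ell$ and $B=2/b$. Expand $(\arcsin u)^k=\sum_n\alpha_{kn}u^n$, where $\alpha_{kn}\ge0$ and $\sum_n\alpha_{kn}=(\pi/2)^k$. For $1\le k\le\ell$, let
$$T_k(t)=b^{-k}\sum_{n\le\ell}\alpha_{kn}\sin^n(bt)=\sum_{|j|\le\ell}c_{kj}e^{ijbt}.$$
Then $\sum_j|c_{kj}|\le B^k$. For large $m$ we have $bR\le1/2$, so $|T_k(t)-t^k|\le B^k2^{-\ell}$ on $[-R,R]$. The real function
$$U_k(y)=\sum_jc_{kj}e^{ijby}/\phi_f(jb)$$
satisfies $|U_k|\le2B^k$ and $\mathbb E\,U_k(t+\xi_1)=T_k(t)$.

**Step 2: the input to the pilot.** For a spent coordinate, sample from the signed density
$$\varphi_\tau(z)\Big(1+\frac1\rho\sum_{k=1}^\ell\frac{U_k(y_i)}{k!\,\tau^k}\,\mathrm{He}_k(z/\tau)\Big).\tag{4}$$
Since $\tau\ge8B\sqrt\ell/\rho$ for large $m$, (F3) shows that the perturbation has $L^\ell(\varphi_\tau)$ norm at most $1/2$. So (2) applies.

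Averaging over $y_i$ and the initial mark gives the signed density
$$\varphi_\tau(z)\Big(1+\sum_{k=1}^\ell \frac{T_k(\theta_i)}{k!\,\tau^k}\mathrm{He}_k(z/\tau)\Big).$$
The density $\varphi_\tau(z-\theta_i)$ has the same expansion, with $\theta_i^k$ in place of $T_k(\theta_i)$ and no truncation. Hence the true density $p_i$ of $Z_i$ given $x$ satisfies
$$\|p_i-\varphi_\tau(\cdot-\theta_i)\|_1\le2\cdot2^{-\ell}+2^{-\ell}\sum_{k\ge1}(B/\tau)^k+\sum_{k>\ell}(R/\tau)^k\le4\cdot2^{-\ell}.\tag{5}$$

**Step 3: an ideal model.** The rest of the algorithm uses only the *record* of each coordinate. This consists of $Z_i$, the mark, and $y_i$ if $i$ is not spent. On $|z|\le\tau\ell$, unspent records have density exactly $(1-\rho)\varphi_\tau(z)f_{\theta_i}(y)$.

Define an ideal record as follows. Draw $Z_i\sim\mathcal N(\theta_i,\tau^2)$. If $|Z_i|>\tau\ell$, mark $i$ as spent. Otherwise leave it unspent with probability
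$$q_i=(1-\rho)\exp\Big(-\frac{Z_i\theta_i}{\tau^2}+\frac{\theta_i^2}{2\tau^2}\Big),$$
and in that case draw $y_i\sim f_{\theta_i}$ independently. The exponent is at most $\rho$ in absolute value, so $q_i\le1$.

The unspent parts of the real and ideal laws coincide. By (5), the two records differ by at most $2\cdot2^{-\ell}$ in total variation. We replace all $m$ records by ideal ones.

Now $Z$ is exactly a clean observation at level $\tau$. Condition on $(x,Z,\hat\theta)$. Except with probability $\eta+m2^{-\ell}$, every coordinate has $|Z_i|\le\tau\ell$ and $|\theta_i-\hat\theta_i|\le s$. The marks and the unspent measurements are conditionally independent across coordinates.

Put $t_i=(\theta_i-\hat\theta_i)/\sigma$, so that $|t_i|\le m^{-a}/\gamma$. By the choice of $K$, replacing all the $X_i$ by independent $\mathcal N(t_i,1)$ variables costs at most
$$\sqrt{2m\big(h_f(s,\sigma)+m^{-4}\big)}$$
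in total variation.

**Step 4: compensating for spent coordinates.** Drop the index $i$. Let $\nu^2=(1+\gamma)^2-1$, and let $n_t$ be the density of $\mathcal N(t,1+\nu^2)$. Substituting $\theta=\hat\theta+\sigma t$ makes
$$e(t)=1/q-1=\sum_{j\ge0}e_jt^j$$
an entire function that is known to the algorithm. For complex $|t|\le1$, the exponent in $q$ is still at most $\rho$ in absolute value, since $\sigma\le\ell^2$. Hence $|e(t)|\le5\rho$ there, and Cauchy's estimate gives $|e_j|\le5\rho$.

A spent coordinate outputs $n_0$, and
$$q\,\big[n_t+e(t)(n_t-n_0)\big]+(1-q)\,n_0=n_t.$$
So it suffices for an unspent coordinate to output the density in brackets. Since $n_0(z)=n_t(z+t)$, that density equals
$$n_t-\sum_{j\ge0,\,k\ge1}\frac{e_j}{k!}\,t^{j+k}\,\partial^kn_t.$$
We have $\|\partial^kn_t\|_1\le\sqrt{k!}$. Deleting the terms with $j+k>p$ therefore costs at most $C|t|^{p+1}\le Cm^{-3}$ in $L^1$.

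For $X\sim\mathcal N(t,1)$, exponential tilting gives
$$\mathbb E\big[e^{\lambda X-\lambda^2/2}\varphi_\nu(z-X+\lambda)\big]=e^{\lambda t}n_t(z).$$
Differentiate $j+k$ times in $\lambda$ at zero, and $k$ times in $z$. This shows that the truncated series is the expectation of
$$\varphi_\nu(z-X)-\sum_{\substack{j\ge0,\ k\ge1\\ j+k\le p}}\frac{e_j}{k!}\sum_{l=0}^{j+k}\binom{j+k}{l}\mathrm{He}_{j+k-l}(X)\,\partial^{k+l}\varphi_\nu(z-X).\tag{6}$$
The algorithm samples $W$ from (6), which has total mass one because $k\ge1$.

The density (6) has the form $\varphi_\nu(z-X)\big(1+P(X,(z-X)/\nu)\big)$. Here $P$ is a polynomial with coefficients $O(\rho)$, of degree at most $p$ in its first argument and $2p$ in its second. For independent $X$ and $G$, and large $m$,
$$\|P(X,G)\|_\ell\le C\rho\,\ell^{3p/2}\le\tfrac12.$$
By (2), the law of $W$ is within $Cm^{-3}$ of $n_t$.

Thus $\tilde y_i$ is conditionally within $Cm^{-3}$ of $\mathcal N(\theta_i,(1+\gamma)^2\sigma^2)$, independently over $i$. This target does not depend on $Z$ or $\hat\theta$. Summing the errors proves the theorem. ∎

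### B.4 Proof of Theorem 3.4

**Part 1.** Steps 1 and 2 of B.3 also apply with $\rho=1$ and $\tau=\ell^2$. The claim follows from (5).

**Part 2.** By regularity and Taylor's formula, for $|t|\le1$,
$$f_t=f\,(1+t\psi+t^2\varrho_t),\qquad \mathbb E\psi=\mathbb E\varrho_t=0,\qquad\|\varrho_t\|_{L^2(f)}\le C.\tag{7}$$
Write $\Lambda=\Lambda_f$, $\kappa=\kappa_f$ and $\bar u=\min(u,1-u)$. Both $\Lambda$ and $I$ are concave, positive on $(0,1)$ and zero at the endpoints. They satisfy $\Lambda(u)\le\sqrt{J\bar u}$ and $0.7\bar u\le I(u)\le\sqrt{\bar u}$.

For $\delta'<\delta$, concavity gives
$$\kappa(\delta)\,\frac{I(\delta)/\delta}{I(\delta')/\delta'}\le\kappa(\delta')\le\kappa(\delta).\tag{8}$$
Since $I(\delta)/\delta\sim\sqrt{2\log(1/\delta)}$, it follows that $1/C\le\sigma_*\le C\sqrt{\log m}$. Below, $\beta=1/\sigma$ is always bounded by a constant depending on $f$ and $\gamma$.

*Upper bound.* Suppose $\beta\le\kappa(\delta)$. Let $G_\delta$ be $G$ clipped at $\pm t_\delta$, where $t_\delta=\Phi^{-1}(1-\delta)$. Its upper quantile integral at $u$ is at most $\min(I(u),\bar u\,t_\delta)$.

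For $\bar u\ge\delta$, we have $\beta I(u)\le\Lambda(u)$. For $\bar u<\delta$, concavity gives $\Lambda(u)\ge\beta\bar u\,I(\delta)/\delta\ge\beta\bar u\,t_\delta$. By (F2), there is a coupling of $\xi_1$ and $G$ with
$$\mathbb E[\psi(\xi_1)\mid G]=\beta G_\delta.$$

Let $K_0$ be the conditional law of $G$ given $\xi_1$. By (7), the density of $K_0f_t$ relative to $\varphi$ is
$$P=1+t\beta G_\delta+t^2\,\mathbb E[\varrho_t\mid G].$$
The density of $\mathcal N(\beta t,1)$ relative to $\varphi$ is $Q=1+t\beta G+O_{L^2}(t^2)$. Since $\mathbb E(G-G_\delta)^2\le2\delta$, we have $\|P-Q\|_2\le C(s\sqrt\delta+s^2)$ for $|t|\le s$.

On $\{Q\ge1/2\}$, use $(\sqrt P-\sqrt Q)^2\le2(P-Q)^2$. The complement has probability $O(s^4)$, and there we use $(\sqrt P-\sqrt Q)^2\le|P-Q|$ and Cauchy–Schwarz. Multiplying the output of $K_0$ by $\sigma$ gives
$$h_f(s,\sigma)\le C(s^2\delta+s^4).$$

Take $\delta=H^{-1-\gamma}$. By (8), $1/\kappa(\delta)\le(\sqrt{1+\gamma}+o(1))\sigma_*\le(1+\gamma)\sigma_*$ for large $m$. Hence
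$$m\,h_f(s,(1+\gamma)\sigma_*)\le C(H^{-\gamma}+ms^4)\to0.$$

*Lower bound.* Take $\sigma=(1-\gamma)\sigma_*$ and $\delta=H^{-1+\gamma}$. Then $s^2\le\delta$, because $s^2H=ms^4\le1$. By (8), $\kappa(\delta)\le(1-\gamma/3)\beta$ for large $m$. So some $u$ with $\bar u\ge\delta$ satisfies
$$\Lambda(u)\le(1-\gamma/3)\beta I(u).$$

Let $K$ be any kernel, and let $h$ be its worst squared Hellinger error on $[-s,s]$. If $h>s^2\delta$, then $mh>H^\gamma$. So assume $h\le s^2\delta$.

Let $P_t$ and $Q_t$ be the probabilities of $\{z>\sigma\Phi^{-1}(1-u)\}$ under $Kf_t$ and $\mathcal N(t,\sigma^2)$, respectively. Expanding the Gaussian likelihood ratio gives
$$Q_0=u,\qquad Q_s=u+s\beta I(u)+O(s^2\sqrt{\bar u}).$$
In particular, $\min(Q_s,1-Q_s)\le C\bar u$. We have $|\sqrt{P_t}-\sqrt{Q_t}|\le\sqrt{2h}$, and the same holds for the complementary event. Therefore
$$|P_t-Q_t|\le C\sqrt{h\bar u}\qquad\text{for }t\in\{0,s\}.$$

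By (7) and Cauchy–Schwarz, $P_s-P_0\le s\Lambda(P_0)+Cs^2\sqrt{\bar u}$. By concavity,
$$\Lambda(P_0)\le\Lambda(u)\big(1+|P_0-u|/\bar u\big)\le\Lambda(u)+C\sqrt h.$$
Combining these estimates with $s\le\sqrt{\bar u}$ gives
$$s\big(\beta I(u)-\Lambda(u)\big)\le C\sqrt{\bar u}\,(\sqrt h+s^2).$$
The left side is at least $0.2\,\gamma s\beta\bar u$. Since $\bar u\ge\delta$ and $\beta\ge1/(C\sqrt{\log m})$,
$$\sqrt{mh}\ \ge\ \frac{H^{\gamma/2}}{C\sqrt{\log m}}-\sqrt m\,s^2\ \ge\ H^{\gamma/4}$$
for large $m$.

**Part 3.** We use the averaging idea behind the convolution theorem of Boll [1955]. Suppose $h_f(s,\sigma)=0$, and take kernels $K_j$ whose errors tend to zero. Let $k_\omega$ be the weak-$*$ limit in $L^\infty$, along a fixed free ultrafilter, of the functions $y\mapsto\int e^{i\omega z}K_j(dz\mid y)$. Then
$$\mathbb E\,k_\omega(t+\xi_1)=e^{i\omega t-\sigma^2\omega^2/2}$$
for $|t|\le s$, and hence for all $t$ by analyticity.

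The function $c_n(\omega)=\frac1{2n}\int_{-n}^nk_\omega(y)e^{-i\omega y}\,dy$ is a pointwise limit of characteristic functions, so it is positive definite. Multiply the identity above by $e^{-i\omega t}$ and average over $t\in[-n,n]$. This gives
$$c_n(\omega)\phi_f(\omega)=e^{-\sigma^2\omega^2/2}+O\big(\mathbb E\min(1,|\xi_1|/n)\big).$$
Letting $n\to\infty$ shows that $\phi_f$ has no zeros, and that $e^{-\sigma^2\omega^2/2}/\phi_f(\omega)$ is continuous and positive definite. By Bochner's theorem it is a characteristic function. So $f$ is a convolution factor of a Gaussian, and (F4) shows that $f$ is Gaussian. ∎

### B.5 Proof of Corollary 3.5

For claim 1, apply Theorem 3.3 with $\sigma=(1+\gamma/2)\sigma_*$ and a sufficiently small constant in place of $\gamma$. Its error tends to zero by Theorem 3.4(2). Then add independent Gaussian noise to reach level $(1+\gamma)\sigma_*$.

For claim 2, apply Theorem 3.2 with $\sigma=(1-\gamma)\sigma_*$. Since $(1+\gamma)\sigma=(1-\gamma^2)\sigma_*$, Theorem 3.4(2) gives $L\ge H^{\gamma^2/2}$. Take any positive $b<(1-2a)\gamma^2/2$. Then $e_L\le e^{-2m^b}$ for large $m$, and $V\ge4\sigma^2L\to\infty$. The priors are supported on $[-s,s]^m$, so both assumptions hold with $\mathcal P\equiv0$. ∎
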